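# Matrix Kesten Recursion with Brownian or Wishart Noise: an Exponential Lower Bound on the Onset of the Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of the stationary $N\times N$ matrix Kesten recursion has a power-law tail. In the weak-noise continuum model of Gautié, Bouchaud and Le Doussal, this law is accurate as soon as $x\gg N$. We show that this can fail badly in discrete time. For weak Brownian noise with negative drift and any fixed time step, and for Wishart noise of mean less than one, the power law holds within a constant factor only beyond a threshold lying between $e^{cN}$ and $e^{CN}$. Below the threshold the tail has log-periodic dips, whose logarithmic depth we determine up to constants. At $\log x\asymp N$ it crosses over to the power law through a finite mixture of theta functions. The cause is a splitting of separatrices in the map defined by the large-$N$ self-consistent equation. Among products of Wishart and inverse-Wishart matrices with a Kesten exponent of order $N$ (in the sense specified below), the only exception is the solvable beta-prime noise.

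## I. Introduction

Multiplicative noise with reinjection produces power laws in disordered chains, random walks in random environments and models of wealth. These laws are asymptotic, and to use one it is necessary to know where it begins. For a system with many degrees of freedom, that scale may depend strongly on the size of the system.

Our aim is to determine this scale for the matrix Kesten recursion of Gautié, Bouchaud and Le Doussal [1]. We obtain an exponential lower bound and an upper bound of the same order. They show how far the description of the largest eigenvalue in [1] can be carried from the continuum limit to the discrete recursion. We first recall what is known.

### A. Overview of the Kesten tail

The stationary solution of the scalar recursion $Z_{k+1}=\xi_k(1+Z_k)$ satisfies $\mathbb P(Z>x)\sim Cx^{-\nu}$, where $\mathbb E[\xi^\nu]=1$, under moment and non-lattice conditions [2,3]. For lattice noise the constant becomes a periodic function of $\log x$ [4,5]. For other noises, complex roots of $\mathbb E[\xi^s]=1$ can give decaying log-periodic corrections, studied by Jögi, Sornette and Blank [6]. Upper bounds on the correction for a fixed noise are given in [3,7].

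Complex roots do not by themselves give a lower bound, because their amplitudes may vanish. Excluding this is the main difficulty below.

### B. Continuum, free and finite $N$ models

The recursion of [1] acts on real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices:
$$Z_{k+1}=\sqrt{\epsilon I+Z_k}\;\xi_k\,\sqrt{\epsilon I+Z_k},\qquad Z_0=0. \tag{1}$$
The $\xi_k$ are i.i.d., positive definite and rotationally invariant. The continuum limit is $dU=(I+mU)dt+\sigma\sqrt U\,dB\sqrt U$, where $B$ is a GOE or GUE Brownian motion with off-diagonal variance $t$. Its stationary law is inverse-Wishart, as in the matrix Dufresne identity [8], and its largest eigenvalue has tail exponent $1-\beta m/\sigma^2$ [1]. For $\epsilon>0$, Ref. [1] derives a self-consistent equation for the large-$N$ $\mathcal S$-transform and asks for the analogue of $\mathbb E[\xi^\nu]=1$.

Arista, Bisi and O'Connell then solved (1) for real beta-prime noise [9]. Belinschi, Kołodziejek and Szpojankowski developed the free version [10]. The closest earlier work is by Kołodziejek and Szpojankowski [11]. In the real case they prove that, at fixed $N$, the largest eigenvalue has a power tail with $\mathbb E[\xi_{11}^\nu]=1$. They also prove that the bulk converges as $N\to\infty$, and point out that this does not control the tail. We study the joint limit of large $x$ and large $N$.

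### C. Definition of the model and main results

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z=Z_\infty/\epsilon$. Put $n=\beta N/2$ and $\kappa(s)=\mathbb E[\xi_{11}^s]$. We assume the following.

- **(H1)** $\log\xi_{11}$ has a log-concave density.
- **(H2)** For some $\theta>0$, $\log\kappa(np)=n\Lambda(p)+O(1)$ uniformly on a complex neighbourhood of $[0,\theta]$. Both sides are holomorphic there, $\Lambda(0)=\Lambda(\theta)=0$, and $\Lambda''>0$ on $[0,\theta]$.
- **(H3)** $\kappa_2(s):=\mathbb E[(\xi_{11}\xi_{22}-|\xi_{12}|^2)^s]\le\kappa(s)^2$ for $s\ge0$.

We write
$$\mathcal S=e^{-\Lambda'},\qquad \ell=\Lambda'(\theta),\qquad v=\Lambda''(\theta).$$
The function $\mathcal S$ is decreasing, with $\mathcal S(0)>1>\mathcal S(\theta)$. Appendix A verifies (H1)–(H3) for the two families below, where $\mathcal S$ is the usual $\mathcal S$-transform of the noise.

*Brownian noise.* Take $\xi=\Xi_\epsilon$, where $d\Xi=m\Xi\,dt+\sigma\sqrt\Xi\,dB\sqrt\Xi$ and $\Xi_0=I$, with $m<0$ and $\sigma^2=\tilde\sigma^2/N$. This is the continuum noise of [1] run for one time step, and $\mathcal S(p)=e^{-\epsilon(m+\tilde\sigma^2p)}$.

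*Wishart products.* Take $\xi$ to be a constant $c_0>0$ times a symmetrized product ($A\circ A'=\sqrt AA'\sqrt A$) of one or more independent factors. Each factor is either $H^\dagger H/N$, with $H$ standard Gaussian of size $\lceil a_iN\rceil\times N$ and $a_i\ge1$, or the inverse of such a matrix with $\lceil(1+b_j)N\rceil$ rows and $b_j>0$. Then
$$\mathcal S(p)=c_0^{-1}\prod_j(b_j-p)\Big/\prod_i(a_i+p).$$
We require $\int_0^\theta\log\mathcal S=0$ for some $0<\theta<\min_jb_j$. Without inverse factors this just means $c_0\prod_ia_i<1$. One factor of each kind with $c_0=1$ is the *beta-prime* noise.

For large $N$, the equation $\kappa(\nu)=1$ has a root $\nu=n\theta+O(1)$, and $\mathbb P(\lambda_1>x)\sim C_Nx^{-\nu}$ with $C_N>0$. (This is recovered in Section II.) We study the ratio
$$R_N(u)=\frac{\mathbb P(\lambda_1>e^u)}{C_Ne^{-\nu u}},\qquad u=\log x .$$

Call a *connection* a strictly decreasing sequence $(p_k)_{k\in\mathbb Z}$ such that
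$$p_{k-1}-p_k=\mathcal S(p_k)(p_k-p_{k+1}),\qquad p_{-\infty}=\theta,\quad p_{+\infty}=0. \tag{2}$$
Its *phase* is
$$\phi=\log\frac{1+\theta}{p_0-p_1}+\sum_{k\le0}\big(\Lambda'(p_k)-\ell\big). \tag{3}$$
The series converges geometrically, and shifting the index changes $\phi$ by a multiple of $\ell$.

**Result 1.** *Assume (H2). Suppose $\mathcal S$ is entire without zeros, or is rational and not of the form $(b-p)/(a+p)$. Then there are finitely many connections up to shift.*

When there are finitely many, the phases form a set $\Phi=\{\phi_1,\dots,\phi_J\}+\ell\mathbb Z$. We put $\ell_N=\kappa'(\nu)=\ell+O(1/N)$ and $\Phi_N=\{\phi_1,\dots,\phi_J\}+\ell_N\mathbb Z$. We also define
$$\vartheta(\tau,y)=\sum_{k\in\mathbb Z}\frac{e^{-(y-k)^2/2\tau}}{\sqrt{2\pi\tau}}=1+2\sum_{k\ge1}e^{-2\pi^2k^2\tau}\cos 2\pi ky .$$

**Result 2.** *Assume (H1)–(H3) and that there are finitely many connections up to shift. Then $J\ge1$, and the following hold for large $N$.*

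*(a) For every $\delta>0$,*
$$R_N(u)\le Ce^{-cN/u}\qquad\text{if } u\ge1\text{ and }\operatorname{dist}(u,\Phi_N)\ge\delta. \tag{4}$$
*Conversely, $R_N(u)\ge ce^{-CN/u}$ whenever $C\log N\le u\le N$.*

*(b) There are weights $w_{N,i}\ge0$ summing to one such that, for every $t_0>0$,*
$$\sup_{u\ge t_0N}\left|R_N(u)-\sum_{i=1}^Jw_{N,i}\,\vartheta\!\left(\frac{vu}{n\ell^3},\frac{u-\phi_i}{\ell_N}\right)\right|\xrightarrow[N\to\infty]{}0. \tag{5}$$

*(c) For $A>1$, let $x_N(A)$ be the infimum of the $x$ such that $1/A\le R_N\le A$ on $[\log x,\infty)$. Then*
$$e^{cN}\le x_N(A)\le e^{CN}. \tag{6}$$

By Result 1, Result 2 applies to Brownian noise for every $\epsilon>0$, and to all the Wishart products above except beta-prime. By contrast, $x_N(A)=O(N)$ in the continuum model and for real beta-prime noise (Section IV).

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "large $N$", may depend on the noise family (in particular on $\epsilon$) and on $\delta,t_0,A$. They never depend on $N$ or $u$.

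### D. Outline

Section II writes the tail of $\lambda_1$ as a positive source convolved with a renewal kernel. Section III proves Result 1, shows that the source concentrates on the phases, and deduces Result 2. Section IV treats the solvable models. Three appendices contain the remaining estimates.

## II. Finite $N$: a renewal equation for the largest eigenvalue

### A. Tilted laws and the renewal kernel

Let $\mu_s$ be the law of $\log\xi_{11}$ reweighted by $\xi_{11}^s/\kappa(s)$. Apply Cauchy's estimates to (H2). For $s/n$ in a real neighbourhood of $[0,\theta]$, the mean and variance of $\mu_s$ are
$$\bar\mu_s=\Lambda'(s/n)+O(n^{-1}),\qquad \operatorname{Var}\mu_s=\Lambda''(s/n)/n+O(n^{-2}). \tag{7}$$
Its centred Laplace transform at $a$ is therefore at most $e^{Ca^2/n}$ for $|a|\le cn$. For independent $X_i\sim\mu_{s_i}$, Chernoff's bound gives
$$\mathbb P\Big(\Big|\sum_{i\le k}(X_i-\bar\mu_{s_i})\Big|\ge y\Big)\le2e^{-cn\min(y^2/k,\,y)}. \tag{8}$$

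Put $\eta=\mu_\nu$, whose mean is $\ell_N$. From now on $U$ denotes the density of $\sum_{k\ge1}\eta^{*k}$, and $\tau(w)=w\operatorname{Var}(\eta)/\ell_N^3$. Appendix C proves:
$$\sup U\le C\sqrt n, \tag{9}$$
$$U(w)\le Ce^{-cn/w}\quad\text{if }w\ge1,\ \operatorname{dist}(w,\ell_N\mathbb Z)\ge\delta, \tag{10}$$
$$U(w)\ge ce^{-Cn/w}\quad\text{if }C\le w\le2N, \tag{11}$$
$$\ell_NU(w)-\vartheta(\tau(w),w/\ell_N)\to0\quad\text{as }w\to\infty,\text{ uniformly in }N\le w/t_0. \tag{12}$$

### B. The renewal equation

For independent invariant $Z$ and $\xi$, the matrices $\sqrt{I+Z}\,\xi\sqrt{I+Z}$ and $\sqrt\xi(I+Z)\sqrt\xi$ are invariant and have the same eigenvalues. They thus have the same law, and we may take
$$Z=\sum_{k\ge1}\Pi_k,\qquad \Pi_k=M_kM_k^\dagger,\qquad M_k=\sqrt{\xi_1}\cdots\sqrt{\xi_k}.$$
The ratio $(\Pi_k)_{11}/(\Pi_{k-1})_{11}$ is the quadratic form of $\xi_k$ on a unit vector determined by the past. Hence, as in [11],
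$$W:=Z_{11}=\sum_{k\ge1}e^{\Sigma_k},\qquad \Sigma_k=X_1+\dots+X_k,\qquad X_k\text{ i.i.d. with law }\mu_0 .$$
Appendix B shows that $\mathbb E\lambda_1^s<\infty$ for $0<s<\nu$, and that for some $\theta'>\theta$,
$$\mathbb E\|\xi\|^{n\theta'}+\mathbb E\lambda_2^{n\theta'}\le e^{Cn}. \tag{13}$$

We use three sandwiches $V\le Y\le V+D$:

| $Y$ | $V$ | $D$ |
|---|---|---|
| $\xi_{11}(1+W)\overset{\rm law}=W$ | $\xi_{11}W$ | $\lVert\xi\rVert$ |
| $\lVert\sqrt\xi(I+Z)\sqrt\xi\rVert\overset{\rm law}=\lambda_1$ | $(e^\dagger\xi e)\lambda_1$ | $\lVert\xi\rVert(1+\lambda_2)$ |
| $W$ | $\zeta\lambda_1$ | $\lambda_2$ |

Here $\xi$ is independent of $Z$, and $e$ is a top eigenvector of $Z$. The variable $\zeta=|e_1|^2$ has law $\mathrm{Beta}(\beta/2,n-\beta/2)$ and is independent of the eigenvalues. The last two rows follow from $\lambda_1ee^\dagger\le Z\le\lambda_1ee^\dagger+\lambda_2I$.

Denote by $g_W$, $g_\lambda$ and $h$ the function $e^{\nu u}\mathbb P(V\le e^u<Y)$ for the three rows. For $Y=W$ or $\lambda_1$, put $r_Y(u)=e^{\nu u}\mathbb P(Y>e^u)$. Following Goldie [3], we have $r_Y=g_Y+r_Y*\eta$. Since $\bar\mu_0<0$, the remainder $r_Y*\eta^{*k}$ tends to zero pointwise. Therefore
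$$r_Y=g_Y+g_Y*U,\qquad g_Y\ge0. \tag{14}$$

The function $e^{-\nu u}r_Y(u)$ is non-increasing. This has two consequences. First,
$$r_Y(u)\le \frac{e^{\nu a}}a\int_{u-a}^ur_Y\qquad(a>0). \tag{15}$$
Second, suppose a probability law $\pi$ gives mass at least $1/2$ to an interval $\mathcal I$ of length at most one. Then $\pi[w,w+1/\nu]\ge c/n$ for some $w\in\mathcal I$, so
$$r_Y(u)\le Cn\,(r_Y*\pi)(u+w)\qquad\text{for all }u. \tag{16}$$

### C. Size of the source

Fix $\gamma\in(0,1/2)$ with $(1-2\gamma)\theta'>\theta$. Let $g$ be any of the three functions, and let $L>0$. Splitting according to whether $D\le Y^{1-2\gamma}$, and using (13), we get
$$\int_L^\infty g(u)e^{\gamma u}du\le\mathbb E\big[Y^{\nu+\gamma-1}\min(D,Y);Y>e^L\big]\le\mathbb E\big[Y^{\nu-\gamma};Y>1\big]+e^{Cn-cnL}. \tag{17}$$
Since also $g(u)\le e^{\nu u}$, all three functions are integrable.

Put $\Omega_Y=\int g_Y$. Equations (9), (14) and (15) with $a=1/\nu$ give
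$$\sup r_Y\le Cn\,\Omega_Y. \tag{18}$$
Because $\lambda_1\ge W\ge e^{X_1}$, we have $r_Y(-C)\ge e^{-C\nu}/2$. Thus $\Omega_Y\ge e^{-Cn}$.

By (18), the first term on the right of (17) is at most $Cn^2\Omega_Y$. For a large constant $L$, both the second term and $\int_{-\infty}^{-L}e^{(\nu-\gamma)u}du$ are at most $\Omega_Y$. A random variable $G$ with density $g_\lambda/\Omega_\lambda$ therefore satisfies
$$\mathbb Ee^{\gamma|G|}\le Cn^2. \tag{19}$$

Let $\rho$ be the law of $\log\zeta$ reweighted by $\zeta^\nu/\mathbb E\zeta^\nu$. The third sandwich gives $r_W=\mathbb E[\zeta^\nu]\,r_\lambda*\rho+h$. Subtracting the convolution of this identity with $\eta$ yields
$$g_W=\mathbb E[\zeta^\nu]\,g_\lambda*\rho+h-h*\eta .$$
Integrating, $\Omega_W=\mathbb E[\zeta^\nu]\,\Omega_\lambda$. The normalized tails $R_Y=\ell_Nr_Y/\Omega_Y$ thus obey
$$R_W\ge R_\lambda*\rho,\qquad R_\lambda(u)=\ell_N\frac{g_\lambda(u)}{\Omega_\lambda}+\ell_N\,\mathbb E\,U(u-G). \tag{20}$$

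### D. Large $u$ behavior

Let $u\to\infty$ with $N\le u/t_0$. By (9) and (19), the event $|G|>\sqrt u$ contributes $o(1)$ to the last term of (20). On its complement we use (12). The function $\vartheta$ is uniformly continuous in $(\log\tau,y)$ when $\tau$ is bounded below. Hence that term equals $\mathbb E\vartheta(\tau(u),(u-G)/\ell_N)+o(1)$.

This is a lower bound for $R_\lambda(u)$. For the upper bound use (15) with $a=u^{-2}$. The term in $g_\lambda$ then contributes at most $Cu^2\,\mathbb P(G>u-1)=o(1)$. So, uniformly in $N\le u/t_0$,
$$R_\lambda(u)=\mathbb E\,\vartheta\Big(\tau(u),\frac{u-G}{\ell_N}\Big)+o(1). \tag{21}$$

At fixed $N$ the right side tends to one. This recovers the power law, with $C_N=\Omega_\lambda/\ell_N$ and $R_N=R_\lambda$. It remains to find how $G$ is distributed modulo $\ell_N$. A uniform distribution would erase the oscillation in (21).

## III. Discrete recursion in the large $N$ limit

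### A. The self-consistent equation as a map of the plane

Equation (2) says that $F(p_{k+1},p_k)=(p_k,p_{k-1})$, where
$$F(x,y)=\big(y,\;y+\mathcal S(y)(y-x)\big),\qquad F^{-1}(x,y)=\Big(x-\frac{y-x}{\mathcal S(x)},\;x\Big).$$
This map is implicit in the self-consistent equation of [1],
$$\frac{\mathcal S(\omega)}{\mathcal S_\infty(\omega)}=\frac1{\mathcal S_\infty(\omega')}+\epsilon,\qquad \omega'=\omega\Big(1-\epsilon\frac{\mathcal S_\infty(\omega)}{\mathcal S(\omega)}\Big).$$
Indeed, put $\mathcal H(\omega)=\omega(1+\epsilon\mathcal S_\infty(\omega))$. The two relations become $\mathcal H(\omega')=\omega$ and $F(\omega',\omega)=(\omega,\mathcal H(\omega))$. The graph of $\mathcal H$ is thus an invariant curve of $F$ through the origin.

Every diagonal point $(p,p)$ is fixed by $F$. If $0<\mathcal S(p)<1$, then $y-x$ decreases geometrically under iteration in a complex neighbourhood of $(p,p)$. The iterates converge uniformly to $(P,P)$, where $P(x,y)$ is holomorphic and $P(x,x)=x$. The level set $\Gamma_p=\{P=p\}$ is a smooth invariant curve with coordinate $y-x$, on which $F$ has multiplier $\mathcal S(p)$.

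The same construction for $F^{-1}$ gives a curve $\Gamma_0$ through the origin. It is tangent to $(1,Q)$, and $F$ has multiplier $Q=\mathcal S(0)>1$ on it.

### B. Splitting of the separatrices

We prove Result 1. Suppose there are infinitely many connections up to shift.

*The two curves coincide.* Each connection has a point on $\Gamma_0$ with $y-x\in[a/2Q,a]$, for a small fixed $a>0$. Let $z$ be an accumulation point of these points. By continuity, the forward orbit of $z$ stays in $[0,\theta]^2$. It increases, so it converges to some $(p,p)$. Its increments are positive and tend to zero, and $\mathcal S$ decreases, so $\mathcal S(p)<1$.

For large $k$, the function $P\circ F^k$ is holomorphic on $\Gamma_0$ near $z$. It equals $\theta$ at points accumulating at $z$, so it is identically $\theta$. Thus $p=\theta$, and $F^k$ maps an open piece of $\Gamma_0$ into $\Gamma_\theta$.

*The curve is rational.* This step adapts an argument of Ushiki [12]. Let $\mathcal X$ be the Riemann surface of the complete analytic continuation of $\Gamma_0$, with algebraic branch points included. Its points are germs of irreducible analytic curves, in $\mathbb C^2$ when $\mathcal S$ is entire without zeros, and in $\mathbb P^1\times\mathbb P^1$ when $\mathcal S$ is rational.

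Both coordinates are nonconstant on each germ, so $F$ and $F^{-1}$ can be applied to each germ. They fix the germ at the origin, and hence induce inverse automorphisms of $\mathcal X$. By the previous step, $\mathcal X$ contains $\Gamma_\theta$. The automorphism $F$ therefore has two fixed points, with multipliers $Q>1$ and $\mathcal S(\theta)<1$.

Schwarz's lemma excludes a hyperbolic $\mathcal X$. On a torus or on $\mathbb C^*$, multipliers of automorphisms have modulus one. On $\mathbb C$, a nontrivial automorphism has at most one fixed point. So $\mathcal X$ is the sphere.

In the entire case this is already a contradiction, since $x$ would be a nonconstant holomorphic function on the sphere.

*The rational case.* Choose a coordinate $t$ on $\mathcal X$ in which $F$ is $t\mapsto Qt$. Then $y=f(t)$ and $x=f(t/Q)$, with $f$ rational, $f(0)=0$ and $f(\infty)=\theta$. Moreover
$$\Delta(Qt)=\mathcal S(f(t))\,\Delta(t),\qquad \Delta(t)=f(t)-f(t/Q)\not\equiv0. \tag{22}$$

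First, $\Delta$ has no zero $t_*\in\mathbb C^*$ at which $p=f(t_*)$ is finite. Otherwise $f(t_*/Q)=p$ as well. If $\mathcal S(p)\ne\infty$, then (22) propagates the zero and the value $p$ to every $Q^kt_*$, $k\ge0$. If $\mathcal S(p)=\infty$, it propagates them to every $Q^{-k}t_*$. Either way $\Delta$ would have infinitely many zeros.

Second, $\mathcal S(\infty)=-1$. Take a pole $t_*$ of $f$, and let $q$ be the largest order of a pole on $Q^{\mathbb Z}t_*$. Put $\alpha_k=\lim_{t\to t_*}(t-t_*)^qf(Q^kt)$. After reindexing, $\alpha_1,\dots,\alpha_j\ne0$ and $\alpha_0=\alpha_{j+1}=0$ for some $j\ge1$.

The value $\mathcal S(\infty)$ is finite, since otherwise (22) would give $\Delta(Q^2t)$ a pole of order greater than $q$. Comparing leading terms gives $\alpha_{k+1}-\alpha_k=\mathcal S(\infty)(\alpha_k-\alpha_{k-1})$ for $1\le k\le j$. Summing the differences, $\sum_{k=0}^j\mathcal S(\infty)^k=0$. As $\mathcal S(\infty)$ is real, it equals $-1$.

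Finally, $\mathcal S\circ f$ has $\deg\mathcal S\cdot\deg f$ zeros, counted with multiplicity. Each zero $t_*$ lies in $\mathbb C^*$ and has $f(t_*)$ finite. By the first step, $\Delta(Qt_*)\ne0$. So (22) forces a pole of $f$ at $t_*/Q$, of order at least the multiplicity of the zero. Counting poles gives $\deg\mathcal S\cdot\deg f\le\deg f$.

Thus $\deg\mathcal S=1$ and $\mathcal S(\infty)=-1$, that is, $\mathcal S=(b-p)/(a+p)$. This proves Result 1.

### C. Approximate orbits

We turn to Result 2. Put $\Phi_W=\Phi+\log\frac\theta{1+\theta}$, with the convention that the distance to an empty set is infinite. For any real sequence $(X_k)$ with $W=\sum_ke^{\Sigma_k}<\infty$, define
$$T_k=\sum_{i\ge k}e^{\Sigma_i},\qquad p_k=\theta T_k/W .$$

We need the following deterministic fact. *Given $\delta>0$, there are $\delta_1>0$ and $u_0\ge1$ with this property. If*
$$W\ge e^{u_0},\qquad T_K\le1,\qquad |X_k-\Lambda'(p_k)|\le\delta_1\ \text{ for }k\le K, \tag{23}$$
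*then for some $j<K$,*
$$\theta-p_k\le Ce^{-c(j-k)}\quad\text{for }k\le j, \tag{24}$$
$$\operatorname{dist}\Big(\log W-\sum_{k\le j}\big(X_k-\Lambda'(p_k)\big),\ \Phi_W\Big)<\delta. \tag{25}$$

To prove it, put $d_k=\theta e^{\Sigma_k}/W$ for $k\ge0$. For $k\ge1$ we have $d_k=p_k-p_{k+1}=e^{X_k}d_{k-1}$. Fix $\alpha\in(0,\theta/2)$ with $\Lambda'\ge2\alpha$ on $[\theta-\alpha,\theta]$, and take $\delta_1\le\alpha$.

Let $j$ be the last index with $p_j\ge\theta-\alpha$. Since $p_1=\theta$ and $p_K\le\theta/W$, we have $1\le j<K$. For $k\le j$ we have $d_{k-1}\le e^{-\alpha}d_k$, so
$$\theta-p_k\le Cd_je^{-\alpha(j-k)}\qquad(k\le j+1).$$
This gives (24). At $k=j+1$ it also gives $d_j\ge c$.

Suppose (25) fails along a sequence of examples with $\delta_1\to0$ and $W\to\infty$. Then $d_0$ and $d_K$ tend to zero, while $X_1,\dots,X_K$ stay bounded. Hence $j\to\infty$ and $K-j\to\infty$. Along a subsequence, $p_{j+k}\to p_k^*$ for every $k\in\mathbb Z$. The limit is strictly decreasing and solves the recursion in (2). By (24), $p^*_{-\infty}=\theta$.

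The increments of $p^*$ are summable, so $\Lambda'(p^*_{k_0})<0$ for some $k_0$. By monotonicity, eventually $X_i\le-c$ for all $j+k_0\le i\le K$. Thus $p_{j+k}\le\theta/W+Ce^{-c(k-k_0)}$ for $k\ge k_0$, which gives $p^*_{+\infty}=0$. So $p^*$ is a connection.

Finally,
$$\log W-\sum_{k\le j}\big(X_k-\Lambda'(p_k)\big)-j\ell=\log\frac\theta{d_j}+\sum_{k\le j}\big(\Lambda'(p_k)-\ell\big).$$
By (24) and dominated convergence, the right side tends to the phase of $p^*$ plus $\log\frac\theta{1+\theta}$. This contradicts the failure of (25).

### D. Replica approach

Take the integer $s=\lfloor\nu\rfloor-1$, and let $\mathbb Q$ be the law of $(X_k)$ reweighted by $W^s/\mathbb EW^s$. We have
$$c\le\kappa(s)\le\mathbb EW^s=s\int r_W(u)e^{-(\nu-s)u}du\le Cn^2\Omega_W. \tag{26}$$
The last bound uses (18) on $u\ge-L$ and $r_W\le e^{\nu u}$ on $u<-L$, for a large constant $L$.

Given $(X_k)$, draw $s$ independent times $t_1,\dots,t_s$, each equal to $k$ with probability $e^{\Sigma_k}/W$. Put $n_k=\#\{i:t_i\ge k\}$. Relative to the original law, the joint weight is proportional to $\prod_ie^{\Sigma_{t_i}}=\prod_ke^{n_kX_k}$. This gives two exact descriptions:

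- given the times, the $X_k$ are independent with laws $\mu_{n_k}$;
- given $(X_k)$, each $n_k$ is binomial with parameters $s$ and $p_k/\theta$.

Let $u_0\le u\le\sqrt n$ and $\operatorname{dist}(u,\Phi_W)\ge4\delta$, with $\delta\le1$. We claim that the event $\mathcal E=\{u<\log W\le u+\delta\}$ satisfies
$$\mathbb Q(\mathcal E)\le Cn\,e^{-cn/u}. \tag{27}$$

Put $K=\lceil C_1u\rceil$. Minkowski's inequality in $L^{\nu/2}$ gives $\mathbb P(T_K>1)\le(Ce^{-cK})^{\nu/2}$. On $\mathcal E$ the reweighting factor is at most $Ce^{s(u+1)}$. So $\mathbb Q(\mathcal E,T_K>1)\le e^{-n}$ if $C_1$ is large.

Next, (7), (8) and Hoeffding's inequality give $\mathbb Q(|X_k-\Lambda'(p_k)|>\delta_1)\le Ce^{-cn}$ for each $k$. Hence (23) holds on $\mathcal E$ outside probability $CKe^{-cn}$. When it holds, some $j<K$ satisfies (24) and
$$\Big|\sum_{k\le j}\big(X_k-\Lambda'(p_k)\big)\Big|\ge2\delta .$$

Fix $j$. By (8), conditionally on the times, the event $|\sum_{k\le j}(X_k-\bar\mu_{n_k})|\ge\delta$ has probability at most $2e^{-cn/u}$. Also, by (7),
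$$|\bar\mu_{n_k}-\Lambda'(p_k)|\le C|n_k/s-p_k/\theta|+C/n,$$
and $K/n\to0$. It therefore suffices to prove the following for each fixed $\delta_2>0$, conditionally on any $(X_k)$ obeying (24):
$$\mathbb Q\Big(\sum_{k\le j}|n_k/s-p_k/\theta|\ge3\delta_2\ \Big|\ (X_k)\Big)\le Ce^{-cn}. \tag{28}$$

Let $k_1$ be a large constant. The terms with $k\le j-k_1$ sum to at most
$$Ce^{-ck_1}+\frac1s\sum_i(j-k_1-t_i)_+ .$$
By (24), there is $c'>0$ independent of $k_1$ such that the conditional mean of $e^{c'(j-k_1-t_i)_+}$ is at most $1+Ce^{-ck_1}$. For $k_1$ large, Markov's inequality shows that the displayed quantity exceeds $2\delta_2$ with probability at most $e^{-cn}$. Hoeffding's inequality handles the remaining $k_1$ terms. This proves (28), and a union bound over $j$ proves (27).

Since $\nu-s\le2$,
$$r_W(u)\le e^{2u}\,\mathbb E[W^s]\,\mathbb Q(\mathcal E)+e^{-\nu\delta}r_W(u+\delta).$$
With (18), (26) and (27), this gives $R_W(u)\le Cn^3e^{2u-cn/u}$.

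For $u\le u_0$ we argue directly. Define $r_{1+W}$ in the same way as $r_Y$. Then $r_W=r_{1+W}*\eta$, so (16) and (18) give $\sup r_{1+W}\le Cn^2\Omega_W$. Evaluating at $\log(1+e^u)$ yields
$$R_W(u)\le Cn^2(1+e^{-u})^{-\nu}\le e^{-cn}.$$

Altogether, for each $\delta>0$ there is $c_1>0$ such that
$$R_W(u)\le e^{-cn/\max(u,1)}\qquad\text{if }u\le c_1\sqrt n,\ \operatorname{dist}(u,\Phi_W)\ge\delta. \tag{29}$$

### E. Back to the largest eigenvalue

The law $\rho$ is that of the logarithm of a $\mathrm{Beta}(\nu+\beta/2,n-\beta/2)$ variable. It concentrates at $\log\frac\theta{1+\theta}$. By (16) and (20), $R_N(u)\le CnR_W(u+w)$ for some $w$ within $\delta/2$ of that point. So (29) also holds for $R_N$, with $\Phi$ in place of $\Phi_W$.

On $|u|\le C\sqrt n$, corresponding points of $\Phi$ and $\Phi_N$ differ by $O(n^{-1/2})$. This proves (4) for $u\le c_1\sqrt n$.

The density of $G$ is at most $R_N/\ell_N$. Combining this with (19), for each $\delta>0$ and each sufficiently small $c_2>0$,
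$$\mathbb P\big(|G|>c_2\sqrt n\ \text{ or }\ \operatorname{dist}(G,\Phi_N)\ge\delta/4\big)\le e^{-c\sqrt n}. \tag{30}$$
In particular $\Phi$ is not empty.

*The dips.* Let $u\ge c_1\sqrt n$ with $\operatorname{dist}(u,\Phi_N)\ge\delta$, and take $c_2\le c_1/4$. Outside the event in (30), every $u'\in[u-1/\nu,u]$ satisfies $u'-G\in[u/2,2u]$ and $\operatorname{dist}(u'-G,\ell_N\mathbb Z)\ge\delta/2$. Insert (20) in (15) with $a=1/\nu$, and use (9) and (10). We obtain
$$R_N(u)\le Ce^{-cn/u}+Cne^{-c\sqrt n}.$$
Since $n/u\le\sqrt n/c_1$, this completes (4).

For $u\ge C\log N$, (19) gives $\mathbb P(|G|\le u/2)\ge1/2$. The converse bound in (a) then follows from (11) and (20).

*The crossover.* Let $w_{N,i}$ be the probability that the point of $\Phi_N$ nearest to $G$ lies in $\phi_i+\ell_N\mathbb Z$. Equations (21) and (30) give (5), since $\tau(u)=(1+O(1/n))\,vu/(n\ell^3)$.

*The onset.* For small $\delta$, every interval of length $2\ell$ contains a point at distance at least $\delta$ from $\Phi_N$. Apply (4) at such a point of $[tN,tN+2\ell]$. If $t>0$ is small enough, then $R_N<1/A$ there, which is the lower bound in (6). The upper bound follows from (5), because $\vartheta(\tau,\cdot)\to1$ uniformly as $\tau\to\infty$. This proves Result 2.

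## IV. Links with the solvable models

### A. Gautié–Bouchaud–Le Doussal

Take $m<0$ and $\sigma^2=\tilde\sigma^2/N$ in the continuum model. Integrate the inverse-Wishart law of [1] over all but its largest eigenvalue. The resulting density is
$$\nu C_N\,x^{-\nu-1}\;e^{-\beta/(\sigma^2x)}\;\mathbb E\prod_{j=1}^{N-1}(1-y_j/x)_+^\beta .$$
Here the $y_j$ are the eigenvalues of a smaller inverse-Wishart matrix, with $\mathbb E\sum_jy_j=(N-1)/(|m|+\sigma^2)$. The product of the last two factors lies between $1-CN/x$ and $1$. Hence
$$1-CN/x\le R_N(\log x)\le1. \tag{31}$$

Brownian noise has exactly the same exponent $\nu=1-\beta m/\sigma^2$ for every $\epsilon$. A positive time step therefore leaves the exponent unchanged, while moving the onset from $O(N)$ to at least $e^{cN}$.

### B. Arista–Bisi–O'Connell

Consider real beta-prime noise whose Wishart and inverse-Wishart factors have $T$ and $T'$ rows. By [9], the stationary density is proportional to
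$$\det(Z)^{(T-N-1)/2}\det(I+Z)^{-T'/2}.$$
The previous computation applies, with $(1+1/x)^{-T'/2}$ in place of the exponential. Now $\mathbb E\sum_jy_j=(N-1)(T-1)/(T'-T-N+1)=O(N)$, so (31) holds again. The exception in Result 1 thus cannot be removed.

The kernel $U$ oscillates for this noise too. The late onset requires, in addition, that the separatrices split. The idea that split separatrices govern weak-noise asymptotics goes back to Graham and Tél [13]. A related log-periodic effect in exit problems is described in [14].

## V. Conclusion

For Brownian noise, and for the Wishart products of Section I C other than beta-prime, the Kesten law for the largest eigenvalue begins at $\log x\asymp N$. For these models the fixed-$N$ power law of [11] admits no version that is uniform from a subexponential threshold, even up to a constant factor.

Three questions remain open. The proof is not quantitative in $\epsilon$, and we expect the value of $N$ needed to see the effect to grow very rapidly as $\epsilon\to0$. We have not determined the number of phases or their weights. Finally, the exponential-of-Gaussian and shifted semicircle noises used in [1] have the same continuum limit as Brownian noise, but they are not covered here at finite $\epsilon$.

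## Appendix A: Brownian and Wishart noise

*Brownian noise.* The covariations of the upper-left $d\times d$ block of $\Xi$ involve only that block. It therefore solves the same equation in dimension $d$. By Itô's formula, its log-determinant is a Brownian motion with variance rate $2d\sigma^2/\beta$ and drift $d\,[m-\sigma^2(d-1+2/\beta)/2]$. Taking $d=1,2$ gives
$$\log\kappa(s)=\epsilon\big(ms+\sigma^2s(s-1)/\beta\big),\qquad \kappa_2(s)=e^{-\epsilon\sigma^2s}\kappa(s)^2 .$$
So (H1)–(H3) hold, with $\theta=2|m|/\tilde\sigma^2$, $\ell=\epsilon|m|$ and $v=\epsilon\tilde\sigma^2$.

*Wishart products.* Let $A$ be invariant and independent of an invertible $M$. The leading $d\times d$ minor of $MAM^\dagger$ equals that of $MM^\dagger$ times $\det(E^\dagger AE)$, where $E$ is an orthonormal frame determined by $M$. Thus leading minors of symmetrized products are products of independent minors. This is a form of the compression identity of [11].

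Write $\gamma_a$ for independent gamma variables of shape $a$. For a factor with $T$ rows, Bartlett's decomposition gives:

| factor | $1\times1$ minor | $2\times2$ minor |
|---|---|---|
| Wishart | $\gamma_{\beta T/2}/n$ | $\gamma_{\beta T/2}\,\gamma_{\beta(T-1)/2}/n^2$ |
| inverse | $n/\gamma_{\beta(T-N+1)/2}$ | $n^2/(\gamma_{\beta(T-N+1)/2}\,\gamma_{\beta(T-N+2)/2})$ |

Log-gamma densities are log-concave, and convolution preserves this property, giving (H1). Stirling's formula gives (H2). Stochastic monotonicity of $\gamma_a$ in $a$ gives (H3).

## Appendix B: Moments

Write an invariant positive matrix as $A=O\operatorname{diag}(\lambda_i(A))O^\dagger$, with $O$ Haar and independent of the eigenvalues. Let the subscript $[2]$ denote the leading $2\times2$ block. By Cauchy–Binet,
$$A_{11}\ge\|A\|\,|O_{11}|^2,\qquad \det A_{[2]}\ge\|\wedge^2A\|\,|\det O_{[2]}|^2 .$$
Both Haar factors exceed $1/4$ with probability at least $e^{-CN}$. Indeed, the space of orthonormal 2-frames is homogeneous and is covered by $e^{CN}$ balls of any fixed radius. The factorization of minors and (H3) then give, for $0\le s\le Cn$,
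$$\mathbb E\|\Pi_k\|^s\le e^{Cn}\kappa(s)^k,\qquad \mathbb E\|\wedge^2\Pi_k\|^s\le e^{Cn}\kappa(s)^{2k}.$$
The first bound shows that the series for $Z$ converges and that $\mathbb E\lambda_1^s<\infty$ for $0<s<\nu$. With $k=1$ it gives the first half of (13), for $\theta'\in(\theta,2\theta)$ close to $\theta$.

For $j\le k$ we have $\Pi_k=M_j\Pi'M_j^\dagger\le\|\Pi'\|\,\Pi_j$, where $\Pi'=\Pi'_{j,k}$ is a copy of $\Pi_{k-j}$ independent of $M_j$. Restricting $Z\otimes Z$ to antisymmetric tensors gives
$$\lambda_2^2\le\|\wedge^2Z\|\le2\sum_{j\le k}\|\wedge^2\Pi_j\|\,\|\Pi'_{j,k}\| .$$
Take $s=n\theta'/2$. Since $\Lambda(\theta'/2)<0$, we have $\kappa(s)^{1/s}\le e^{-c}$. By Minkowski's inequality, the $L^s$ norm of the right side is bounded uniformly in $N$. This is the second half of (13).

## Appendix C: The renewal kernel

Let $f_k$ be the density of $\eta^{*k}$ standardized to mean zero and variance one. It is log-concave by (H1). We use two published facts.

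- A standardized log-concave density satisfies $f\le1$ and $f(0)\ge1/8$ [15]. By log-concavity it follows that $f(y)\le Ce^{-c|y|}$ and that its modes are bounded, with universal constants.
- If log-concave densities converge weakly to the Gaussian law, they converge uniformly to its density [16].

By (8), the standardized third absolute moment of $\eta$ is bounded in $N$. Lyapunov's central limit theorem then shows that $f_k$ tends uniformly to the Gaussian density as $k\to\infty$, uniformly in $N$.

Put $y=w/\ell_N$ and $\tau_k=k\operatorname{Var}(\eta)/\ell_N^2\asymp k/n$. Then
$$\ell_NU(w)=\sum_{k\ge1}\tau_k^{-1/2}f_k\big((y-k)/\sqrt{\tau_k}\big).$$

*Proof of (9).* The sum is at most $C\sqrt n\sum_kk^{-1/2}e^{-c|y-k|/\sqrt k}\le C\sqrt n$.

*Proof of (12).* Here $\tau=\tau(w)$ is bounded below, and $\tau_k=\tau k/y$. Fix $L$ and split the sum in three.

- There are at most $2L\sqrt\tau+1$ terms with $|k-y|\le L\sqrt\tau$. Each differs from the corresponding term of $\vartheta(\tau,y)$ by $o(\tau^{-1/2})$.
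- The other terms with $y/2\le k\le2y$ sum to at most $Ce^{-cL}$. The same bound holds for the omitted terms of $\vartheta$.
- The remaining terms sum to at most $C\sqrt n\sum_ke^{-c\sqrt{n\max(k,y)}}=o(1)$.

Let $w\to\infty$ and then $L\to\infty$.

*Proof of (10).* For any fixed $c'>0$, (12) covers $w\ge c'n$. So assume $w\le c'n$, and put $d=|w-k\ell_N|\ge\delta$. Since $k\le C(w+d)$, we have $\min(d^2/k,d)\ge cd/w$. For small $c'$, the modes of $\eta^{*k}$ therefore lie within $d/2$ of its mean. Unimodality and (8) give
$$\eta^{*k}(w)\le\frac4d\,e^{-cnd/w}.$$
Summing over $k$ proves the claim.

*Proof of (11).* Take $k=\lfloor w/\ell_N\rfloor$. By (7), for $w\ge C$ there is $a\in[0,Cn/k]$ with $\bar\mu_{\nu+a}=w/k$. Jensen's inequality gives $\kappa(\nu+a)\ge e^{a\ell_N}$. The log-concave density $\mu_{\nu+a}^{*k}$ has mean $w$, so
$$U(w)\ge\eta^{*k}(w)=e^{-aw}\kappa(\nu+a)^k\,\mu_{\nu+a}^{*k}(w)\ge c\,e^{-a\ell_N}\sqrt{n/k}\ge ce^{-Cn/w}.$$
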